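# A freezing transition inside the condensed regime of two-layer ReLU neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear regime of the phase diagram of Luo, Xu, Ma and Zhang, a wide ReLU network is an average over many negligible neurons. We show that this property can fail arbitrarily close to the boundary of that regime. We construct open sets of 17-point data sets in the plane for which the condensed regime contains a second sharp transition, analogous to freezing in the random energy model. On one side, a learned feature is shared by polynomially many neurons, and we find the exponent. On the other side, it is carried by $O(\log^2 m)$ of the $m$ neurons. Deeper in the frozen regime, including initializations with equal variance in both layers, we obtain an exact limit law. The shares of the neurons in the feature are Poisson–Dirichlet, the largest share exceeds 97% on average, and the variance of the training loss does not vanish as $m\to\infty$. Hence the condensed regime has no deterministic infinite-width dynamics in general.

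## 1 Introduction

Infinite-width theories of neural networks rest on a law of large numbers over neurons. Consider the two-layer network

$$f(x)=\frac1\alpha\sum_{k=1}^m a_k\,\sigma(w_k\cdot x),\qquad a_k(0)\sim N(0,\beta_1^2),\quad w_k(0)\sim N(0,\beta_2^2I),$$

with $\sigma(z)=\max(z,0)$, trained by gradient flow on the square loss. Luo et al. (2021) classify its dynamics by two exponents,

$$\beta_1\beta_2/\alpha=m^{-\gamma},\qquad \beta_1/\beta_2=m^{-\gamma'}.$$

In the half-plane $\gamma'\ge0$, their regimes are separated by the sign of

$$s=\gamma-\gamma'-1 .$$

For $s<0$, the *linear* regime, they control every neuron for all time. The line $s=0$ is the *critical* regime and contains the mean-field model. For $s>0$, the *condensed* regime, they prove that the input weights of a well-trained network move far. Their experiments show neurons gathering on a few orientations.

It is natural to try to strengthen the last result to a limit theorem, in which each orientation is occupied by a growing population and the loss follows a deterministic curve. We show that no such theorem holds for general data. Our examples have a threshold $s_c>0$, which can be made arbitrarily small. Below it lies a *diffuse* regime, where about $m^{1-s/s_c}$ neurons share the second feature that the network learns. Above it lies a *frozen* regime, where a few neurons with exceptional initial conditions take that feature over.

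The initialization is the usual Gaussian one, and the data do not depend on $m$. The examples form open sets, so they involve no symmetry or exact tuning. We first explain the transition by a scaling argument and then state the theorems. The proofs are in the appendices.

## 2 Related works

Maennel et al. (2018) described condensation as gradient ascent of neuron directions on a function determined by the residuals. We use this viewpoint throughout. Boursier and Flammarion (2025) made the early alignment quantitative at every width, under a condition that sets aside neurons that align very slowly. In our examples, slowly aligning neurons decide the later dynamics. For orthogonal data, Boursier et al. (2022) and Town et al. (2026) describe the whole trajectory as the initialization vanishes. In the latter work neurons activate one at a time because the width is small enough for their activation patterns to be distinct. Here every pattern is initially shared by order $m$ neurons.

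In the mean-field scaling, finite networks track a deterministic limit on bounded time intervals (Mei et al., 2018; Chizat and Bach, 2018). They do so for all time under smoothness and loss-decay assumptions (Glasgow and Bruna, 2026). The closest negative results we know are the following two.

- Glasgow et al. (2025, Section 5.3) argue informally that, in high dimension, the infinite-width flow can exploit neurons too rare to occur at polynomial width.
- Wang and Yang (2027) construct smooth networks with specially chosen initial laws whose distance from the limit decays only logarithmically in $m$.

Our setting differs from theirs: it has ReLU units, fixed data in dimension two, and Gaussian initialization in the condensed regime. The fluctuations do not decay at all, and we identify a threshold and a limit law.

Freezing comes from the random energy model (Derrida, 1981), where Poisson–Dirichlet weights are classical (Ruelle, 1987). Ben Arous et al. (2005) treat general sums of random exponentials. What is new here is that gradient flow on a fixed data set produces such a sum. A few dominant units have also been reported for Bayesian posteriors (arXiv:2612.35680), which is an equilibrium effect.

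## 3 Rescaling and the normalized model

Let $x_1,\dots,x_n\in\mathbb R^2$ have labels $y_i$, and let $\gamma'\ge0$. Dividing all parameters by $\sqrt\alpha$ gives $f(x)=\sum_ka_k\sigma(w_k\cdot x)$ with

$$w_k(0)=\varsigma\,\bar w_k,\qquad a_k(0)=\varsigma\,m^{-\gamma'}\bar a_k,\qquad \varsigma^2=m^{-1-s},$$

where $\bar w_k,\bar a_k$ are independent standard Gaussians. Put

$$r_i=y_i-f(x_i),\qquad R=\tfrac12|r|^2,\qquad G_t(w)=\sum_ir_i(t)\,\sigma(w\cdot x_i).$$

After a linear change of time, the gradient flow is

$$\dot a_k=G_t(w_k),\qquad \dot w_k\in a_k\sum_ir_i\,\partial\sigma(w_k\cdot x_i)\,x_i,\qquad \partial\sigma(0)=[0,1].\tag{1}$$

A *solution* is an absolutely continuous path that satisfies (1) almost everywhere and in which an input weight that reaches $0$ stays there. This last convention is that of Boursier and Flammarion (2025). Solutions exist by the standard theory of differential inclusions, and they satisfy $\dot R=-\sum_k(\dot a_k^2+|\dot w_k|^2)$. They need not be unique. Our bounds hold for all solutions, and our limit laws hold for any measurable choice of solution.

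We write $\theta_k=(a_k,w_k)$. The *size* of a neuron is $N_k=|\theta_k|$, and its *amplitude* is $A_k=|a_k||w_k|$. With $e(\phi)=(\cos\phi,\sin\phi)$, the *landscape* is $g_t(\phi)=G_t(e(\phi))$. Neurons with $a>0$ move uphill on it, and neurons with $a<0$ move downhill.

## 4 Phase diagram

### 4.1 Regime identification and separation

The relative distance used by Luo et al. does not record how many neurons share a feature. We use the largest amplitude $\max_kA_k$ instead. In our examples the loss drops from its initial value to a plateau of height $R^1$, and later drops again. We measure amplitudes at

$$T=\inf\{t:R(t)\le R_*\},$$

where $R_*<R^1$ is a constant that depends only on the data.

### 4.2 Intuitive scaling analysis

This subsection is heuristic, and the proofs do not rely on it.

A first cluster of neurons grows at a rate $\lambda$ and becomes visible at time $T_1\approx s\log m/(2\lambda)$. Meanwhile, other neurons drift into a sector where only the input $x_1$ is active, and grow there at a smaller rate $\mu$. The first cluster overshoots $y_1$, so after $T_1$ the rate in this sector becomes negative, say $-\nu$.

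Since only one input is active, the motion in the sector is then exactly reversed. A neuron that entered at time $\tau$ leaves at time $T_1+(\mu/\nu)(T_1-\tau)$. The last to enter is the first to leave, so we call the sector the *stack*. Just outside it lies a new feature with growth rate $h$. The eventual amplitude of the neuron is therefore proportional to $e^{2h\mu\tau/\nu}$.

Late entries occur because neurons linger near a zero of the landscape. If the slope there is $D$, then $\mathbb P(\tau>t)\approx e^{-Dt}$. The amplitudes thus have a power-law tail of index $\zeta$, cut off at $\tau=T_1$. About $me^{-DT_1}=m^{1-s/s_c}$ neurons reach the cutoff, where

$$\zeta=\frac{D\nu}{2\mu h},\qquad s_c=\frac{2\lambda}{D}.\tag{2}$$

Suppose $\zeta<1$. If $s<s_c$, the neurons at the cutoff share the feature. If $s>s_c$, none reaches the cutoff, and a few extreme neurons dominate.

### 4.3 Theoretical results

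**Theorem 1\*** (informal statement of Theorem 1). *There are open sets of data, with $s_c$ arbitrarily small, such that for $\gamma'>1/2$ and $0<s\ne s_c$,*

$$\frac{\log\max_kA_k(T)}{\log m}\longrightarrow-\max\Big\{1-\frac s{s_c},\,0\Big\}\quad\text{in probability.}$$

**Theorem 2\*** (informal statement of Theorem 2). *There is an open set of data such that, for $\gamma'\ge0$ and $\gamma-\gamma'>2$, the shares of the neurons in the second feature have a Poisson–Dirichlet limit. The loss curve stays random as $m\to\infty$.*

## 5 Theoretical regime characterization

An angle $\phi$ is a *kink* if $e(\phi)\cdot x_i=0$ for some $i$. The arcs between consecutive kinks are *cells*. *Slopes* are one-sided derivatives in $\phi$. A *peak* is a kink with positive left slope and negative right slope, and a *valley* is the reverse. A function *climbs to* $\phi_*$ on an arc if its slopes there point toward $\phi_*$ and are bounded away from zero.

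**Assumption 1.** The inputs are nonzero and pairwise nonparallel, and the axes are chosen so that $x_1$ has angle $0$. There are kinks

$$\phi_1,\ \phi_B,\ \phi_E,\ \phi_P,\ \phi_Q,\ \phi_2\quad\text{within one degree of}\quad-90^\circ,\ -65^\circ,\ -60^\circ,\ 50^\circ,\ 100^\circ,\ 190^\circ$$

with the properties below. To state them, set

$$\varphi=\big(\sigma(e(\phi_P)\cdot x_i)\big)_i,\qquad M=\frac{y\cdot\varphi}{|\varphi|^2},\qquad r^z=y-zM\varphi,\qquad R^1=\tfrac12|r^1|^2 .$$

Thus $r^z$ is the residual when a cluster at $\phi_P$ has a fraction $z$ of its optimal amplitude. Let $G^z,g^z$ be the corresponding landscapes, and let $J=[\phi_E,\phi_Q]$ and $J'=[\phi_2,\phi_1+2\pi]$.

(a) Only $x_1$ is active on the cell containing $0$. Its closure $\Sigma$, the stack, has left end $\phi_E$. On $\Sigma$ we have $g^0=\mu\cos\phi$ and $g^1=-\nu\cos\phi$, with $\mu>0.99$ and $0<\nu<10^{-3}$.

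(b) For every $z\in[0,1]$, the function $g^z$ has valleys of negative height at $\phi_1,\phi_2$, a peak of positive height at $\phi_Q$, and a peak at $\phi_P$. Moreover $g^z>-1.05\nu$ everywhere and $g^z<1.05\nu$ on $J'$.

(c) $\lambda:=g^0(\phi_P)\in(1.28,1.29)$. On $U=[20^\circ,80^\circ]$, $g^0$ exceeds $1$ and climbs to $\phi_P$. Outside the interior of $U$, $g^0<1.14$.

(d) The slopes of $g^0$ are positive on $[\phi_1,0)$ and negative on $[\phi_Q,\phi_2]$. Each of these arcs contains one zero of $g^0$, interior to a cell. The values $D$ and $\tilde D$ of $|\nabla G^0|$ on these two cells satisfy $\tilde D>D>2\lambda$. The first zero $\phi_Z$ satisfies $\int_{\phi_Z}^{\phi_E}g^0/(g^0)'\,d\phi>0.02$.

(e) The arc $(\phi_B,\phi_E)$ is a cell, and $g^1$ has slopes below $-0.1$ on it. We have $h:=g^1(\phi_B)>g^1(\phi_B+\pi)>h/2$. The set $\{g^1\ge1.05\nu\}$ consists of two arcs, on which $g^1$ climbs to $\phi_B$ and to $\phi_B+\pi$. On $J$, $g^1<0.01\nu$.

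(f) With $K=(2\lambda+D)/h$, we have $\mu+\nu(1+K)<1.04$.

Define $\zeta$ and $s_c$ by (2). The assumption gives $\zeta<0.03$ and $s_c<1$.

**Proposition 1** (existence of the data). *For every $D_0\ge2.8$ and $\epsilon>0$, Assumption 1 holds with $|D-D_0|<\epsilon$ and $\zeta<\epsilon$ on a nonempty open subset of $(\mathbb R^2\times\mathbb R)^{17}$.*

Below, $c$ and $C$ are positive constants independent of $m$, and "w.h.p." means with probability tending to one. The level $R_*$ is fixed in Lemma 5.

**Theorem 1** (freezing transition). *Suppose that Assumption 1 holds, $\gamma'>1/2$ and $0<s\neq s_c$. Then w.h.p. every solution has $T\le C\log m$ and satisfies the following.*

*(a) (diffuse regime) If $s<s_c$, then*

$$\frac{c}{m^{1-s/s_c}\log m}\le\max_kA_k(T)\le\sup_{t\le T}\max_kA_k(t)\le\frac{C\log m}{m^{1-s/s_c}} .$$

*(b) (frozen regime) If $s>s_c$, the neurons off the ray $\phi_P$ have total amplitude in $[c,C]$ at time $T$. All but $o(1)$ of it belongs to at most $C\log^2m$ neurons. In particular, $\max_kA_k(T)\ge c/\log^2m$.*

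The law $\mathrm{PD}(\zeta)$ is obtained by ranking the points of a Poisson process of intensity $c\,v^{-1-\zeta}dv$ on $(0,\infty)$ and dividing them by their sum. Its coordinates satisfy $\mathbb E\sum_iP_i^2=1-\zeta$ (Pitman and Yor, 1997).

**Theorem 2** (limit law in the frozen regime). *Suppose that Assumption 1 holds with $D<3\mu$, and that $\gamma'\ge0$ and $s>1$.*

*(a) (Poisson–Dirichlet shares) W.h.p. $T\le C\log m$, and at time $T$ the total amplitude is at least $c$ on the ray $\phi_B$ and $o(1)$ off the rays $\phi_P,\phi_B$. The amplitudes on $\phi_B$, ranked and divided by their sum, converge in law to $\mathrm{PD}(\zeta)$.*

*(b) (no deterministic limit) There are deterministic times $t_m\le C\log m$ such that*

$$\liminf_{m\to\infty}\operatorname{Var}R(t_m)>0 .$$

**Remark 1.** Taking $D_0=2.8$ in Proposition 1 gives data for Theorem 2. Since $P_1\ge\sum_iP_i^2$, the expected share of the largest neuron is asymptotically at least $1-\zeta>0.97$. Part (b) excludes every deterministic approximation of the loss curve that is uniform in time, even one that depends on $m$.

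**Proposition 2** (no freezing in the linear regime). *Let the inputs be nonzero and pairwise nonparallel, and let $\gamma>1/2$, $\gamma'\ge0$ and $s<0$. Then w.h.p. $\sup_{t\ge0}\max_kA_k(t)\le C(m^{-\gamma}+m^{-1})\log m$.*

**Remark 2.** Letting $D_0\to\infty$ sends $s_c$ to $0$. So every condensed point with $\gamma'>1/2$ is frozen for an open set of data. Proposition 2 therefore extends to none of these points.

The proofs share one structure. Lemmas 2 and 5 describe the two plateaus. Lemmas 3 and 4 compute when a neuron enters the stack, and Lemma 6 converts entry times into amplitudes. Theorem 1 then follows by counting late entries, and Theorem 2 from their Poisson limit.

## 6 Conclusions and discussion

A condensed orientation need not be occupied by many neurons of comparable weight. For open sets of data, the condensed regime contains a freezing transition, and an infinitely wide network can learn a feature with essentially one neuron.

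The results have three limits.

- The examples have no bias coordinate, contain inputs at obtuse angles, and have labels of both signs. They belong to the model of Luo et al., but not to the normalization used in their theorems, where inputs lie in $[0,1]^d$ with last coordinate $1$ and labels lie in $[0,1]$.
- We follow training into the second drop of the loss, and not to convergence. Whether the final predictor can stay random on an open set of data is left open.
- For $s_c<s\le1$ we prove freezing only when $\gamma'>1/2$, and only up to logarithms. We do not treat $\gamma'<0$.

## Appendix A. Technical lemmas

In Appendices A–C, Assumption 1 holds, $s>0$, and $m$ is large. We work on the following event, which holds w.h.p.:

- $\sum_kN_k(0)^2\le Cm^{-s}$ and $\max_kN_k(0)^2\le C\varsigma^2\log m$;
- the neurons starting in $U$ with $a_k\ge0$ have $\sum N_k(0)^2\ge cm^{-s}$;
- no neuron starts at a kink or at angle $0$.

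Values and slopes of $g_t$ and $g^z$ differ by at most $C|r(t)-r^z|$. So the strict inequalities of Assumption 1 pass to $g_t$ when this distance is small.

We use two small constants, chosen in the order $\epsilon_1,\epsilon_2$ and depending only on the data. The constants in Lemmas 1–4 depend on neither. For a single neuron we drop the index, and write $w=|w|e(\phi)$ and $b=a/|w|$. The conservation law below is that of Du et al. (2018) and Luo et al. (2021).

**Lemma 1** (motion of one neuron).

*(a) The quantity $a^2-|w|^2$ is constant. In particular, $N\le N(0)$ whenever $a=0$. While $w\ne0$,*

$$\frac{d}{dt}(|w|\pm a)=\pm g_t(\phi)(|w|\pm a),\quad\dot b=g_t(\phi)(1-b^2),\quad\dot\phi\in b\,\partial g_t(\phi),\quad\frac{\dot N}{N}=\frac{2b}{1+b^2}\,g_t(\phi),$$

*where $\partial g_t$ is the interval between the two slopes. We call $\dot N/N$ the growth rate.*

*(b) A neuron on a peak stays there while $a>0$. A neuron that arrives at a peak of positive height has $a>0$, and stays as long as the peak and its sign persist. The same holds, with $a<0$, at a valley of negative height.*

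*(c) If $g_t\ge c$ on an arc and climbs to $\phi_*$ there, uniformly in $t$, then a neuron in the arc with $a\ge0$ reaches $\phi_*$ within time $C$.*

*(d) Let $\Lambda(t)=\int_0^tg_{t'}(0)\,dt'$, and let $w^\parallel,w^\perp$ be the components of $w$ along and across $x_1$. Inside $\Sigma$, $w^\perp$ is constant and $w^\parallel\pm a$ is proportional to $e^{\pm\Lambda}$. Thus the state is a function of $\Lambda$, and no neuron crosses angle $0$. A neuron that is inside or entering $\Sigma$ with $a\ge0$ at time $\tau$ stays inside while $\Lambda>\Lambda(\tau)$.*

*Proof.* Part (a) is (1) in polar coordinates.

Near a peak $\phi_*$, the distance $|\phi-\phi_*|$ cannot increase while $a\ge0$ and cannot decrease while $a\le0$. If the height is positive, then $\dot a>0$ nearby. An arrival with $a\le0$ would then be preceded by $a<0$, which is impossible. This proves (b), the valley case being symmetric.

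In (c), $b\ge\tanh(ct)$ after time $t$, so the angular speed is soon bounded below.

In (d), equation (1) reads $\dot w^\parallel=a\dot\Lambda$, $\dot a=w^\parallel\dot\Lambda$, $\dot w^\perp=0$. When $a\ge0$, both $a$ and $w^\parallel$ increase with $\Lambda$. ∎

Put $\varepsilon(t)=m^{-s}e^{2\lambda t}$, and define $T_1$ by $\varepsilon(T_1)=\epsilon_1$. Then $e^{DT_1}$ is a constant multiple of $m^{s/s_c}$.

**Lemma 2** (first plateau). *On $[0,T_1]$ we have $|r-y|\le C\varepsilon$ and $N_k(t)\le CN_k(0)e^{\lambda t}$. There is a set $\mathcal P$ of neurons that at time $T_1$ lie on $\phi_P$, have $b=1+o(1)$, and have total amplitude of order $\epsilon_1$. All other neurons satisfy $N_k(T_1)\le CN_k(0)e^{1.15T_1}$.*

*Proof.* Let $\mathcal M=\sum_kN_k^2$. Then $|r-y|\le C\mathcal M$ and $\dot{\mathcal M}\le2(\lambda+C\mathcal M)\mathcal M$. For small $\epsilon_1$ this gives $\mathcal M\le C\varepsilon$. Since $\int_0^{T_1}\varepsilon\le\epsilon_1$, the bound on $N_k$ follows.

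The growth rate is at most $1.15$ unless the neuron is in $U$ with $a>0$. In that case it reaches $\phi_P$ within time $C$ and stays. Let $\mathcal P$ consist of the neurons with $N_k(T_1)>C'N_k(0)e^{1.15T_1}$, for a large constant $C'$. They lie on $\phi_P$ with $a>0$, and $b=1+o(1)$ by the conservation law.

A neuron starting in $U$ with $a\ge0$ reaches $\phi_P$ by time $C$. Afterwards $|w|+a$ grows at rate $\lambda+O(\varepsilon)$. These neurons belong to $\mathcal P$ and have total amplitude at least $c\epsilon_1$. ∎

Let $I=(\phi_1,0)$, $I_0=(\phi_1,\phi_E]$ and $\tilde I=(\phi_Q,\phi_2)$. On each of $I$ and $\tilde I$, integrate from the zero of $g^0$ to define

$$\psi(\phi)=\exp\Big(-\int^\phi\frac{g^0}{(g^0)'}\Big),\qquad\rho=|w|\,\psi(\phi),\qquad\eta=\operatorname{sgn}(g^0)\sqrt{|w|^2-\rho^2}.$$

Put $X=\eta+a$, $Y=\eta-a$, $u=X/\rho$ and $v=Y/\rho$. The conserved quantity becomes

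$$|w|^2-a^2=\rho^2(1+uv).\tag{3}$$

**Lemma 3** (straightened dynamics). *On each arc, the map $w\mapsto(\rho,\eta)$ is norm preserving, piecewise smooth and bi-Lipschitz. It is a linear isometry on the cell of the zero. On $I_0\cup\tilde I$ we have $|w|\le C\rho$, and inside $\Sigma$ the flow keeps $\rho$ constant. The function $\Gamma(\phi)=G^0(w)/\eta$ is Lipschitz and bounded below by a positive constant. It equals $D$, respectively $\tilde D$, on the cell of the zero. For $t\le T_1$, as long as $N/\rho$ stays bounded,*

$$\dot u=\Gamma u+O(\varepsilon),\qquad\dot v=-\Gamma v+O(\varepsilon),\qquad\dot\rho=O(\varepsilon)\rho .\tag{4}$$

*Proof.* On each cell $(g^0)''=-g^0$, so $\psi$ is a constant multiple of $(g^0)'$. Hence $\rho$ is linear in $w$ there, and $\nabla\rho\cdot\nabla G^0=0$. In $\Sigma$ it is a multiple of $w^\perp$. On the cell of the zero, $\rho$ and $\eta$ are the components of $w$ along the zero ray and along $\nabla G^0$. Away from that cell, $g^0$ and $\eta/|w|$ have the same sign and are bounded away from zero. This gives the claims on $\Gamma$.

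The polar angle of $(\rho,\eta)$ has derivative $\Gamma\psi/(g^0)'$ in $\phi$. Its modulus is bounded above and below, so the map is bi-Lipschitz.

Off the kinks, $\dot w=a(\nabla G^0+O(\varepsilon))$. At almost every time spent on a kink of these arcs, $\dot\phi=0$, which forces $a=0$ and $\dot w=0$. In both cases

$$\dot\rho=O(\varepsilon N),\qquad\dot\eta=\Gamma a+O(\varepsilon N),\qquad\dot a=\Gamma\eta+O(\varepsilon N),$$

and (4) follows. ∎

A neuron starting in $I\cup\tilde I$ *settles* when it first lies in $\Sigma$ with $a\ge0$, or on one of $\phi_1,\phi_Q,\phi_2$. Let $\tau$ be the minimum of this time and $T_1$. Call the neuron *good* if it settles at $\phi_E$ before $T_1$, with $b\ge0.1$ and $|w|\ge\rho(0)/2$.

**Lemma 4** (settling times). *There is $c_0>0$ such that the following hold.*

*(a) If an unsettled neuron lies in $I_0\cup\tilde I$ at time $t_0$ and $|u(t_0)|\ge C\varepsilon(t_0)$, then*

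$$e^{D\tau}\le Ce^{Dt_0}/\min\{1,|u(t_0)|\}.$$

*(b) There are numbers $p_0,q_0=O(m^{-s})$, depending on the solution and the arc but not on the neuron, with the following property. Suppose $|u(0)|,|v(0)|\le c_0/2$, and put $\delta=u(0)+p_0v(0)+q_0$. Then $e^{D\tau}\le C/|\delta|$. If the neuron starts in $I$ and $\delta\ge Ce^{-DT_1}$, then it is good and $e^{D\tau}\asymp1/\delta$.*

*Proof.* Take $c_0$ so small that the box $|u|,|v|\le c_0$ lies over the cell of the zero. Take $\epsilon_1$ small compared with $c_0$.

(a) If $|b|\ge2$ at some time, then $|b|>1$ forever. The angle then moves monotonically at speed at least $c$, and the neuron settles within time $C$.

Until that happens, $u$ and $v$ are bounded and (4) applies. Once $|u|\ge c_0$, it grows exponentially, so the neuron settles within a further time $C$. After a bounded time $|v|<c_0$, and this persists. During that bounded time $|u|$ loses at most $O(\varepsilon(t_0))$. From then on $\Gamma\ge D$ until $|u|$ reaches $c_0$. Since $D>2\lambda$,

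$$\int_t^\infty e^{-D(t'-t)}\varepsilon(t')\,dt'\le C\varepsilon(t).\tag{5}$$

Hence $|u(t)|\ge c|u(t_0)|e^{D(t-t_0)}$ until $|u|$ reaches $c_0$, which proves (a).

(b) We treat $I$. The arc $\tilde I$ is the same with $\tilde D>D$ in place of $D$. In the box, $(X,Y,\rho)$ solves a linear system common to all neurons, with matrix $\operatorname{diag}(D,-D,0)+O(\varepsilon)$.

We look for $L=X+p(t)Y+q(t)\rho$ satisfying $\dot L=(D+O(\varepsilon))L$ along all its solutions. Comparing coefficients gives Riccati equations, which for $|p|,|q|\le1$ have the form

$$\dot p=2Dp+O(\varepsilon),\qquad\dot q=Dq+O(\varepsilon).$$

Solve them backward from $p(T_1)=q(T_1)=0$. By (5), $|p|+|q|\le C\varepsilon$. Set $p_0=p(0)$ and $q_0=q(0)$.

While the neuron is in the box,

$$u+O(\epsilon_1)=L/\rho=\delta\,e^{Dt+O(\epsilon_1)},\qquad|v|\le c_0/2+O(\epsilon_1).$$

Unless $T_1$ comes first, it leaves through $u=c_0\operatorname{sgn}\delta$ at a time with $e^{Dt}\asymp1/|\delta|$. It settles within a further time $C$.

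By (3), $|b|<1$ throughout. If $\delta>0$, then after leaving the box $a=\rho(u-v)/2>0$, so the neuron settles at $\phi_E$. There $\rho=\rho(0)e^{O(\epsilon_1)}$, and (3) and Assumption 1(d) give

$$1-b^2=\psi(\phi_E)^2\big(1+O(c_0^2+\epsilon_1)\big)<0.99 .$$

So the neuron is good. ∎

Let

$$Z=\sum_{k\notin\mathcal P}N_k^2,\qquad\bar T=(1+K+\mu/\nu)\,T_1 .$$

Let $T_2$ be the minimum of $\bar T$ and the first time after $T_1$ at which $Z=\epsilon_2$. A neuron outside $\mathcal P$ is *slow* at time $t$ if $N_k(t)\le N_k(0)e^{1.2T_1}$, and *fast* otherwise. Slow neurons contribute at most $Cm^{-s/16}$ to $Z$.

**Lemma 5** (second plateau). *There is a time $T_1'=T_1+C$ such that the following hold on $[T_1,T_2]$.*

*(a) The neurons of $\mathcal P$ stay on $\phi_P$. Every neuron that is not fast has $N_k^2\le C\log m/m$.*

*(b) For a neuron starting in $I\cup\tilde I$, define its release time $t_k$ as the first $t\ge T_1'$ at which it lies in $I_0\cup\tilde I$. Then $N_k(t_k)\le CN_k(0)$. Every fast neuron has been released, lies on $\phi_B$ or $\phi_B+\pi$, and has $b=1+o(1)$.*

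*(c) $|r(t)-r^1|\le C\big(e^{-c(t-T_1)}+Z(t)+m^{-s/16}\big)$, and $\int_{T_1}^{T_2}|r-r^1|\,dt\le C$.*

*(d) $R^1-R\le hZ/2$. Put $R_*=R^1-h\epsilon_2/8$. If $T_2<\bar T$, then $T_1<T\le T_2$ and $Z(T)\ge\epsilon_2/4$.*

*Proof.* (a) Let $z=\sum_{\mathcal P}A_k/M$, so that $z(T_1)\in[c,1]$. While the neurons of $\mathcal P$ are on $\phi_P$ with $b=1+o(1)$,

$$r=r^z+O(Z),\qquad\dot z=(2+o(1))\,z\,\big(\lambda(1-z)+O(Z)\big).$$

So $z$ stays in $[c,1+C\epsilon_2]$, and the peaks and valleys of Assumption 1(b) persist. The quantities $|w_k|+a_k$, $k\in\mathcal P$, change by a common factor, which is bounded above and below because $z$ is. Thus $b=1+o(1)$ persists too, and (a) follows from Lemmas 1(b) and 2.

The equation for $z$ also gives, with constants independent of $\epsilon_2$,

$$|r(t)-r^1|\le Ce^{-c(t-T_1)}+CZ(t)+C\int_{T_1}^te^{-c(t-t')}Z(t')\,dt' .\tag{6}$$

Choose $T_1'$ so that $|r-r^1|\le C\epsilon_2$ afterwards. Sizes change by bounded factors on $[T_1,T_1']$.

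(b) In $I_0\cup\tilde I$ we have $N\le C(\rho+N(0))$. There $|\dot\rho|\le C\varepsilon N$ up to $T_1$, and $|\dot\rho|\le CN$ on $[T_1,T_1']$. Inside $\Sigma$, $\rho$ is constant. Between $T_1'$ and its release the neuron is inside $\Sigma$, because $\phi_1,\phi_Q,\phi_2$ are absorbing. Grönwall's inequality gives $\rho(t_k)\le CN(0)$, and so $N(t_k)\le CN(0)$.

No neuron is fast before $T_1'$. Fix $t\ge T_1'$ and a neuron outside $\mathcal P$. Assumption 1(f) gives $1.1\nu\bar T\le1.15T_1$. There are four cases.

1. *$a(t)\le0$.* Since the last zero of $a$, or since time $0$, the growth rate has been at most $1.1\nu$. The neuron is slow.
2. *It started in $J'$.* It has stayed there, with growth rate at most $1.1\nu$. It is slow.
3. *It has been released.* Since release, its growth rate has been at most $1.1\nu$, unless it entered one of the two arcs of Assumption 1(e) with $a>0$. In that event it reaches the corresponding peak within time $C$ and stays. So it is slow or lies on that peak with $a>0$.
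4. *None of the above.* Throughout $[T_1',t]$ it has been in $J$ or has had $w=0$. Since the later of $T_1'$ and the last zero of $a$, its growth rate has been at most $0.02\nu$. So $N(t)\le CN(0)e^{1.18T_1}$, and it is slow.

For fast neurons, the conservation law gives $b=1+o(1)$.

(c) Fast neurons keep growing at rate at least $h/3$. Hence $Z(t')\le e^{-c(t-t')}Z(t)+Cm^{-s/16}$ for $t'\le t$. Insert this in (6) and use $\bar T=O(\log m)$.

(d) Since $r^1\cdot\varphi=0$,

$$R^1-R=\sum_{k\notin\mathcal P}a_kG^1(w_k)-\tfrac12|r-r^1|^2 .$$

This is at most $hZ/2$, because $|g^1|\le h$.

If $T_2<\bar T$, then $Z(T_2)=\epsilon_2$. Also $T_2-T_1\to\infty$, since $Z(T_1)=o(1)$. By (b) and (6),

$$R^1-R(T_2)\ge h\epsilon_2/4-C\epsilon_2^2-o(1)>h\epsilon_2/8$$

for small $\epsilon_2$. The remaining claims follow from the upper bound and the monotonicity of $R$. ∎

**Lemma 6** (from settling times to amplitudes). *Let $E(t)=\exp\big(2h(t-T_1-\mu T_1/\nu)\big)$. For $t\in[T_1,T_2]$:*

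*(a) Every fast neuron satisfies $N_k(t)^2\le CN_k(0)^2e^{D\tau_k/\zeta}E(t)$. A neuron that settled on $\phi_1$, $\phi_Q$ or $\phi_2$ is not fast.*

*(b) Every good neuron with $\tau_k\le T_1-C$ satisfies $N_k(t)^2\ge c\rho_k(0)^2e^{D\tau_k/\zeta}E(t)$. It is released in exactly the state it had at time $\tau_k$, at the time*

$$t_k=T_1+\frac\mu\nu(T_1-\tau_k)+O(1),\tag{7}$$

*unless $T_2$ comes first.*

*Proof.* By Lemmas 2 and 5(c),

$$\Lambda(t)=\mu t+O(1)\ \text{ on }[0,T_1],\qquad\Lambda(t)=\mu T_1-\nu(t-T_1)+O(1)\ \text{ on }[T_1,T_2],$$

and $\Lambda$ increases on $[0,T_1]$. By Lemma 1(d), a neuron that settled in $\Sigma$ is not released before the time in (7). This is trivially true also when $\tau_k=T_1$. Neurons on $\phi_1,\phi_Q,\phi_2$ are never released. After release the growth rate is at most $h+C|r-r^1|$. Since $D/\zeta=2h\mu/\nu$, part (a) follows from Lemma 5(b,c).

A good neuron returns to its entry state when $\Lambda$ first returns to $\Lambda(\tau_k)$. This time satisfies (7), and it exceeds $T_1'$ if $\tau_k\le T_1-C$. Until then $N_k\ge\rho_k(0)/2$ and $e^{D\tau_k/\zeta}E(t)\le C$, so the bound in (b) holds.

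The neuron then enters $(\phi_B,\phi_E)$ with $b\ge0.1$. There $\dot\phi\le-0.1b$, and $\dot b\ge-1.1\nu$ when $b\le1$. The cell has length less than $1/8$ and $\nu<10^{-3}$. So the neuron reaches $\phi_B$ within time $25$, with $b\ge0.05$. Afterwards $|w|+a$ grows at rate $h+O(|r-r^1|)$, which proves (b). ∎

We will also use

$$E(\bar T)=e^{2hKT_1}\asymp m^{2s+2s/s_c}.\tag{8}$$

Hats denote initial values divided by $\varsigma$. By Lemma 3, on each of $I$ and $\tilde I$ the pair $(\hat\rho,\hat\eta)$ has a density bounded by $Ce^{-(\hat\rho^2+\hat\eta^2)/2}$. This density is continuous off finitely many rays, and it is the standard Gaussian density near the ray $\hat\eta=0$.

## Appendix B. Proof of Theorem 1

**Reduction to Lemma 4(b).** We have $\mathbb P(|b_k(0)|>x)\le Cm^{-2\gamma'}x^{-2}$ and $\gamma'>1/2$. So w.h.p. $\max_k|b_k(0)|=o(1)$.

A neuron starting in $I\cap\Sigma$ has $a\ge0$ after time $o(1)$. By then it has settled, or it is within $o(1)$ of $\phi_E$ with $u\ge c$. Lemma 4(a) gives $\tau\le C$. It gives the same for neurons starting in $I_0\cup\tilde I$ with $|u(0)|>c_0/4$.

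All other neurons of $I\cup\tilde I$ have $v(0)=u(0)+o(1)$. Lemma 4(b) assigns each of them a number $\delta_k$.

**Counting.** The numbers $p_0,q_0$ depend on all neurons, so we need counts that are uniform in them. We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). It implies that, for a class of finite VC dimension, w.h.p. every set of probability $P$ in the class contains between $mP/2-C\log m$ and $2mP+C\log m$ of $m$ independent samples.

For fixed small $p,q$ and an interval $\mathcal I$, the conditions

$$|u|\le c_0/4,\qquad|v|\le c_0/2,\qquad u+pv+q\in\mathcal I$$

define a polyhedron in $\mathbb R^3$ with boundedly many faces. The same is true with the extra condition $\hat\rho\ge1$. Given $(\hat a,\hat\rho)$, the quantity $u+pv+q$ is affine in $\hat\eta$ with slope $(1+p)/\hat\rho$. So the probability is at most $C|\mathcal I|$. It is at least $c|\mathcal I|$ when $\mathcal I\subset(0,2c)$, even with the extra condition.

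Hence w.h.p., for every solution and all $x\ge C\log m/m$,

$$\#\{k:|\delta_k|\le x\}\le Cmx .\tag{9}$$

If also $x\le c$, then

$$\#\{k\text{ starting in }I:\ \delta_k\in[x,2x],\ \hat\rho_k\ge1\}\ge cmx .\tag{10}$$

Since $\zeta<1$, summing (9) over dyadic ranges and using Lemma 4(b) gives

$${\sum}'\,e^{D\tau_k/\zeta}\le Cm\,x^{1-1/\zeta}\qquad(C\log m/m\le x\le c).\tag{11}$$

Here the sum is over all neurons of $I\cup\tilde I$ except those with $|\delta_k|\le x$.

**(a)** Take $x=C'm^{-s/s_c}$ with $C'$ large, and put $Q(t)=\varsigma^2x^{-1/\zeta}E(t)$. By Lemmas 4(b) and 6(b), each neuron counted in (10) has $N_k(t)^2\ge cQ(t)$. By Lemma 6(a) and $\tau_k\le T_1$, every fast neuron has $N_k(t)^2\le CQ(t)\log m$. With (9) and (11), we obtain on $[T_1,T_2]$

$$c\,mx\,Q(t)\le Z(t)\le C\,mx\,Q(t)\log m+o(1).$$

By (8), $mxQ(\bar T)\to\infty$, so $T_2<\bar T$. Lemma 5(d) now gives

$$\frac{c}{mx\log m}\le Q(T)\le\frac{C}{mx}.$$

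The upper bound of the theorem follows, using Lemmas 2 and 5(a) for the neurons that are not fast. The neurons in (10) have $N_k(T)^2\gg\log m/m$. They are therefore fast, and $A_k=(\frac12+o(1))N_k^2$. This gives the lower bound.

**(b)** Apply (10) with $x=C'\log m/m$. Since $s>s_c$, we have $x\gg e^{-DT_1}$. Lemmas 4(b) and 6(b) give

$$Z(t)\ge c\,\varsigma^2(m/\log m)^{1/\zeta}E(t).$$

By (8), $T_2<\bar T$. So $Z(T)\in[\epsilon_2/4,\epsilon_2]$ and $\varsigma^2E(T)\le C(\log m/m)^{1/\zeta}$.

Now take $x=\log^2m/m$. By (9), at most $C\log^2m$ neurons have $|\delta_k|\le x$. By (11) and Lemma 6(a), all other fast neurons contribute to $Z(T)$ at most

$$C\varsigma^2\log m\cdot E(T)\cdot m\,x^{1-1/\zeta}\le C(\log m)^{3-1/\zeta}=o(1).$$

Slow neurons contribute $o(1)$ as well. Fast neurons lie off $\phi_P$ and have $A_k=(\frac12+o(1))N_k^2$. This proves (b). ∎

## Appendix C. Proof of Theorem 2

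Let $\chi=D/\mu-2\in(0,1)$. For neurons starting in $I\cup\tilde I$, define

$$B=\frac{\hat N}{|\hat X|}\Big(\frac{\hat N}{\hat\rho}\Big)^{\chi},\qquad W=\hat N^2B^{1/\zeta}.$$

Set $B=W=0$ for all other neurons.

**Step 1: tails.** Both $B$ and $W^\zeta$ are at most $(1+\hat N)^3\hat\rho^{-\chi}/|\hat X|$. On $\{|\hat X|>1\}$ this bound is integrable, uniformly in $m$, because $\chi<1$. On $\{|\hat X|\le1\}$ it exceeds $t$ only if

$$|\hat X|\le H/t,\qquad H:=C(1+\hat\rho+|\bar a|)^3\hat\rho^{-\chi}.$$

Integrating first over $\hat\eta$ gives

$$\mathbb P(B>t)+\mathbb P(W^\zeta>t)\le C/t .\tag{12}$$

In particular, w.h.p. $\max_kB_k\le m\log m$.

**Step 2: every neuron of $I\cup\tilde I$ has $e^{D\tau}\le CB$.** For a neuron starting in $I_0\cup\tilde I$, we have $|u(0)|\ge1/B\gg m^{-s}$, and Lemma 4(a) applies. A neuron starting in $\Sigma$ with $a\ge0$ has $\tau=0$.

Now let the neuron start in $\Sigma$ with $a<0$. Let $t_0\le T_1$ be the first time at which $a=0$, $\phi=\phi_E$ or $t=T_1$. Up to $t_0$, both $\rho$ and $XY$ are constant by (3). Also $\hat Y\ge c\hat N$. Put $S=\max\{\hat\rho^2,|\hat X|\hat N\}$. On $[0,t_0]$,

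$$(w^\parallel-a)^2\ge cN^2\ge c\max\{\rho^2,|XY|\}\ge c\,\varsigma^2S .$$

Since $w^\parallel-a$ is proportional to $e^{-\Lambda}$, we get $e^{2\mu t_0}\le C\hat N^2/S$. Consequently

$$e^{Dt_0}\le e^{Dt_0}\frac{S}{|\hat X|\hat N}\le C\frac{\hat N}{|\hat X|}\Big(\frac{\hat N^2}{S}\Big)^{\chi/2}\le CB .$$

If $\tau=t_0$ we are done. Otherwise the neuron is at $\phi_E$. If $|u(t_0)|\le1$, then $Y(t_0)\le C\rho$. Conservation of $XY$ therefore gives $\min\{1,|u(t_0)|\}\ge c|\hat X|\hat N/S$. Hence

$$e^{Dt_0}/\min\{1,|u(t_0)|\}\le CB .$$

It follows that $\varepsilon(t_0)\le m^{-s}e^{Dt_0}=o(|u(t_0)|)$, and Lemma 4(a) proves the claim.

Since $s>1>s_c$, all these neurons settle before $T_1-c\log m$. By Lemma 6(a), all fast neurons come from $I$, so they lie on $\phi_B$.

**Step 3: the extreme neurons.** Give each neuron of $I$ the mark $(\xi,\hat\rho,\bar a)$, where $\xi=m\hat X$. The marks are independent, and $m$ times their density converges almost everywhere and is locally bounded. So the marks converge to a Poisson process of intensity $d\xi\otimes\Pi$. Here $\Pi$ is a nonzero measure with density at most $Ce^{-(\hat\rho^2+\bar a^2)/2}$. Let

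$$\mathcal K_j=\{1/j\le|\xi|\le j,\ \ 1/j\le\hat\rho\le j,\ \ |\bar a|\le j\}.$$

Fix $j$ and a neuron with mark in $\mathcal K_j$. Then $|u(0)|\asymp1/m$ and $v(0)=O(1)$. The ratio $N/\rho$ stays bounded until the neuron settles: $N$ decreases in $\Sigma$ while $a<0$, and in $I_0$ we have $|b|<1$ by (3). So (4) applies.

As in Lemma 4(a), $|u(t)|\ge c|u(0)|e^{Dt}$, so $\varepsilon/|u|=O(m^{1-s})$. Therefore $u$ keeps its sign, $\rho=(1+o(1))\rho(0)$, and $uv=o(1)$ by (3).

If $\xi<0$, the neuron settles on $\phi_1$. If $\xi>0$, it is good, and it reaches $\phi_E$ with $v=o(1)$. Its state at that time is

$$\theta(\tau)=\rho(0)\,(\theta_E+o(1))\tag{13}$$

for a fixed vector $\theta_E$. Moreover,

$$\log\frac{u(\tau)}{u(0)}=D\tau+\int_0^\tau(\Gamma-D)\,dt+o(1).$$

The integrand vanishes in the box $|u|,|v|\le c_0$. Outside the box the neuron spends two bounded time intervals, one with $u=o(1)$ and one with $v=o(1)$. As $\Gamma$ is a Lipschitz function of $u+v$, Grönwall's inequality shows that on these intervals the path is $o(1)$-close to solutions of (4) without error terms. The integral is thus a continuous function of $v(0)$, up to $o(1)$.

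Since $v(0)=-2m^{-\gamma'}\bar a/\hat\rho+o(1)$, there is a positive continuous function $\Phi$ such that

$$V:=m^{-1/\zeta}\hat\rho^2e^{D\tau/\zeta}=(1+o(1))\big(\Phi(\hat\rho,\bar a)/\xi\big)^{1/\zeta}.$$

By Step 2, $\Phi\le CH$, so $0<\int\Phi\,d\Pi<\infty$. For the limiting process, the points $(\Phi/\xi)^{1/\zeta}$ with $\xi>0$ form a Poisson process. Its mean number of points above $t$ is $t^{-\zeta}\int\Phi\,d\Pi$. Their ranked shares therefore have law $\mathrm{PD}(\zeta)$. We call a neuron *extreme* if its mark lies in $\mathcal K_j$ and $\xi>0$.

**Step 4: the other neurons.** For every $\epsilon>0$,

$$\lim_{j\to\infty}\limsup_{m\to\infty}\ \mathbb P\Big(m^{-1/\zeta}\sum_{\text{marks}\notin\mathcal K_j}W_k>\epsilon\Big)=0 .\tag{14}$$

Indeed, fix $\ell>0$. By (12), the terms with $W_k^\zeta\le\ell m$ contribute at most $C\ell^{1/\zeta-1}$ in expectation. By Step 1, w.h.p. every other term has its mark in $\{|\xi|\le H/\ell\}$. This set has finite measure for $e^{-(\hat\rho^2+\bar a^2)/2}d\xi\,d\hat\rho\,d\bar a$. So the expected number of marks in it but outside $\mathcal K_j$ tends to zero as $j\to\infty$, uniformly in $m$. Letting $\ell\to0$ proves (14).

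**Step 5: proof of (a).** Put $\mathcal E(t)=\varsigma^2m^{1/\zeta}E(t)$. Lemma 6 and Step 2 give, on $[T_1,T_2]$ and with constants independent of $j$,

$$c\,\mathcal E(t)\max_{k\text{ extreme}}V_k\ \le\ Z(t)\ \le\ C\,\mathcal E(t)\,m^{-1/\zeta}\sum_kW_k+o(1).\tag{15}$$

The limiting probability that an extreme neuron exists tends to one as $j\to\infty$. By (8), w.h.p. $T_2<\bar T$, so $Z(T)\in[\epsilon_2/4,\epsilon_2]$. Together with Step 2, this proves the claims about total amplitudes.

By (12), $m^{-1/\zeta}\sum_kW_k$ is tight. Hence $\mathcal E(T)$ and $1/\mathcal E(T)$ are tight.

Let $k,l$ be extreme. By (7), their release times differ by $O(1)$, and $t_k-T_1\to\infty$. Also $\mathcal E(t_k)\asymp\varsigma^2$, so $T-t_k\to\infty$. By (15) and Lemma 5(c), $r=r^1+o(1)$ at bounded distance from $t_k$.

Thus $\dot\Lambda=\mu+o(1)$ between the two entries, and $\dot\Lambda=-\nu+o(1)$ between the two releases. This gives

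$$t_l-t_k=\frac\mu\nu(\tau_k-\tau_l)+o(1).$$

By (13) and Lemma 6(b), the two neurons are released in asymptotically proportional states. They cross the cell $(\phi_B,\phi_E)$ under linear equations with the same limiting coefficients, and meet $\phi_B$ transversally. Once both are on $\phi_B$, their values of $|w|+a$ keep a constant ratio. Hence

$$\frac{A_k(T)}{A_l(T)}=(1+o(1))\,\frac{\hat\rho_k^2}{\hat\rho_l^2}\,e^{2h(t_l-t_k)}=(1+o(1))\,\frac{V_k}{V_l}.$$

By Lemma 6(a), (14) and the tightness of $\mathcal E(T)$, the remaining amplitude on $\phi_B$ tends to zero in probability as $m\to\infty$ and then $j\to\infty$. With Step 3, this proves (a).

**Step 6: proof of (b).** Define $t_m$ by $\mathcal E(t_m)=1$. Since $\mathcal E(T_1)\to0$ and $\mathcal E(\bar T)\to\infty$, we have $T_1<t_m<\bar T$.

For any fixed bound, some extreme $V_k$ exceeds it with probability bounded away from zero, provided $j$ is large. If the bound is large, (15) then forces $T_2<t_m$. Thus

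$$R(t_m)\le R^1-h\epsilon_2/8 .$$

On the other hand, by (12), all $W_k^\zeta\le\ell m$ with probability at least $e^{-C/\ell}-o(1)$. Given this event, $m^{-1/\zeta}\sum_kW_k$ has mean at most $C\ell^{1/\zeta-1}$. Fix $\ell$ small. By Markov's inequality and (15), $Z\le\epsilon_2/8$ on $[T_1,t_m]$ with probability bounded away from zero. Lemma 5(d) then gives

$$R(t_m)\ge R^1-h\epsilon_2/16 .$$

The two outcomes are a fixed distance apart, so the variance is bounded below. ∎

## Appendix D. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** For an angle $\phi$, let $\sigma_\phi(w)=\sigma(w\cdot e(\phi+90^\circ))$. This unit is active on the arc $(\phi,\phi+180^\circ)$. Define the *tent*

$$\Delta_{\phi,\omega}=\frac{\sigma_{\phi-\omega}-2\cos\omega\;\sigma_\phi+\sigma_{\phi+\omega}}{\sin\omega}.$$

It is an even function of $w$. For $|t|\le\omega$ it equals $\sin(\omega-|t|)/\sin\omega$ at $\pm e(\phi+t)$. It vanishes in all other directions.

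Let $d=D_0-1\ge1.8$. Choose $\nu$ small depending on $D_0$ and $\epsilon$, and then $\omega$ small depending on $\nu$. Put

$$\begin{aligned}\mathcal H={}&\tfrac32\nu\cos50^\circ\,\Delta_{50^\circ,5^\circ}+0.505\,\nu\,\Delta_{100^\circ,5^\circ}+0.01\,\Delta_{115^\circ,5^\circ}\\&-d\sin\omega\;\Delta_{90^\circ+\omega/4,\;\omega}-2d\sin\omega\;\Delta_{10^\circ-\omega/4,\;\omega}.\end{aligned}$$

Expand it as $\mathcal H(w)=\sum_{i=3}^{17}c_i\sigma(w\cdot n_i)$ with unit vectors $n_i$. For a small $\iota>0$, the data are

$$(x_1,y_1)=(e(0),\,1-\nu),\qquad(x_2,y_2)=(e(100^\circ),\,1-\tfrac\nu2),\qquad(x_i,y_i)=(\iota n_i,\ c_i/\iota)\quad(3\le i\le17).$$

The inputs are pairwise nonparallel. Take $\phi_1=-90^\circ+\omega/4$ and $\phi_2=190^\circ-\omega/4$, and take the other four angles at their nominal values.

As $\iota\to0$, we have $M\to1/\cos50^\circ$. The gradients of $G^z$ on each cell converge to those of

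$$(1-z)F-\nu\,\sigma(w\cdot x_1)-\tfrac\nu2\,\sigma(w\cdot x_2)+\mathcal H,\qquad F=\sigma(w\cdot x_1)+\sigma(w\cdot x_2).$$

On the unit circle, $F$ is given by the following table.

| arc | $[-90^\circ,10^\circ]$ | $[10^\circ,90^\circ]$ | $[90^\circ,190^\circ]$ | $[190^\circ,270^\circ]$ |
|---|---|---|---|---|
| $F$ | $\cos\phi$ | $2\cos50^\circ\cos(\phi-50^\circ)$ | $\cos(\phi-100^\circ)$ | $0$ |

The five tents have disjoint supports. The term $\nu\sigma(w\cdot x_1)+\frac\nu2\sigma(w\cdot x_2)$ has values and slopes of modulus at most $|x_1+x_2/2|\,\nu<1.04\nu$. We check Assumption 1 for the limit.

(a) All inputs other than $x_1$ are inactive on $(-60^\circ,10^\circ-5\omega/4)$, and $\mu=1-\nu$.

(b) At $\phi_1$ and $\phi_2$, the negative tents have slopes of modulus at least $d\cos\omega>1$. Their depth is at least $d\sin\omega$, while $F=\sin(\omega/4)$ there. So these kinks are valleys of negative height.

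At $50^\circ$ and $100^\circ$, $F$ has slope zero and the tents have slopes of modulus more than $5\nu$. So these kinks are peaks. Also $g^1(50^\circ)=0$ and $g^1(100^\circ)=0.005\nu$.

The two bounds hold because $2d\sin\omega\ll\nu$ and $\frac32\cos50^\circ<1$.

(c) We have $\lambda=2\cos50^\circ\approx1.2856$, and $F\approx1.113$ at the ends of $U$. On $[45^\circ,55^\circ]$, both $F$ and the tent slope toward $50^\circ$. On the rest of $U$, the slope of $F$ dominates.

(d) On the two arcs, the relevant flanks of the negative tents slope in the required direction. So does the right flank of the tent at $100^\circ$. The tent of height $0.01$ has slopes of modulus at most $0.01/\sin5^\circ<0.12$, while those of $F$ exceed $\sin10^\circ>0.17$ on its support. The remaining terms have slopes $O(\nu)$ and do not change the signs.

The zeros lie inside $(\phi_1,\phi_1+\omega)$ and $(\phi_2-\omega,\phi_2)$. As $\nu,\omega\to0$, we have $D\to1+d=D_0$ and $\tilde D\to1+2d$. The integrand in (d) is nonnegative, and the arc $(-75^\circ,-70^\circ)$ alone contributes $\log(\sin75^\circ/\sin70^\circ)>0.027$.

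(e) We have

$$h=0.01-\nu\cos65^\circ\ >\ 0.01-\tfrac\nu2\cos15^\circ=g^1(115^\circ).$$

The flanks of this tent have slopes of modulus at least $0.01\cot5^\circ>0.11$. All other tents have height below $\nu$.

On each flank of the tents at $50^\circ$ and $100^\circ$, $G^1$ is linear. Its values at the endpoints show that $g^1\le0.005\nu$ on $J$.

(f) The constant $K$ stays bounded as $\nu\to0$. So (f) holds and $\zeta<\epsilon$ for small $\nu$.

For small $\iota$, the data themselves satisfy Assumption 1. The kinks are distinct, and they and the gradients on the cells depend continuously on the data. The formulas in (a) follow from the activation pattern, and all other conditions are preserved by small changes of values and slopes. So Assumption 1 holds in a neighborhood of these data. ∎

**Proof of Proposition 2.** This is the lazy-training argument of Luo et al. (2021), which we repeat because our data are normalized differently.

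The functions $w\mapsto\sigma(w\cdot x_i)$ have distinct kinks, so they are linearly independent. Hence w.h.p. the matrix $\big(\sum_k\sigma(w_k\cdot x_i)\sigma(w_k\cdot x_j)\big)_{ij}$ initially has least eigenvalue at least $2cm^{-s}$. That eigenvalue stays above $cm^{-s}$ while $\sum_k|w_k-w_k(0)|^2\le c'm^{-s}$. During this time,

$$\dot R\le-\sum_k\dot a_k^2\le-2cm^{-s}R .$$

Since $\gamma>1/2$, w.h.p. $R(0)\le C$, so $\int|r|\,dt\le Cm^s=o(1)$. From $|\dot\theta_k|\le C|r|N_k$ we get

$$|\theta_k(t)-\theta_k(0)|\le Cm^sN_k(0).$$

The condition on the input weights therefore never fails. Finally,

$$A_k(t)\le A_k(0)+Cm^sN_k(0)^2\le C(m^{-\gamma}+m^{-1})\log m .\qquad∎$$
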